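# Matrix models on trees and Hénon maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the perturbative large $N$ limit of hermitean matrices coupled along the edges of a finite tree, with polynomial potentials and a non-degenerate quadratic part. If the tree branches at most once, every resolvent satisfies an algebraic differential equation. If it branches at least twice and the potentials are generic of degree at least three, no resolvent satisfies any algebraic differential equation, ordinary or partial, in the boundary and bulk cosmological constants. The obstruction is a Hénon map which leaves a spectral curve invariant. An explicit example is the dilute Ashkin–Teller model on random surfaces, a quadratic perturbation of the dilute 4-state Potts model. Its fixed-spin disk amplitude satisfies no such equation when the perturbation and both cubic couplings are non-zero.

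## 1. Introduction

At large $N$, a multi-matrix model describes a spin system on random planar lattices. The angular variables can be integrated out whenever the matrices interact bilinearly along the edges of a tree [1]. The general model of this kind is

$$Z=\int\prod_v dX_v\,\exp\Big(-\frac Nt\operatorname{tr}\Big[\sum_vV_v(X_v)-\sum_{uv}X_uX_v\Big]\Big),\qquad V_v(x)=\sum_{k=2}^{d_v}\frac{g_{v,k}}k x^k, \tag{1.1}$$

where $v$ runs over the sites of a finite tree $\mathcal T$ and $uv$ over its edges. Non-zero coefficients in front of the $X_uX_v$ could be scaled away. We assume that the matrix $K$ of the quadratic part is invertible, and we define (1.1) by its Feynman expansion, so the couplings may be complex. The resolvents

$$\omega_v(x,t)=\lim_{N\to\infty}\frac tN\Big\langle\operatorname{tr}\frac1{x-X_v}\Big\rangle \tag{1.2}$$

count disks whose boundary is in the state $v$. They are power series in $t$ with coefficients polynomial in $1/x$. The variables $t$ and $x$ are the bulk and boundary cosmological constants.

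When $\mathcal T$ is a chain, the resolvents are algebraic [2]. When it is a star, (1.1) is a Potts model [3]. Zinn-Justin [4] solved the cubic stars with $Q\le4$ identical leaves, which describe the dilute Potts model. He combined saddle point equations with the functional inversion relation of [5], and found algebraic curves for $Q\le 3$ and theta functions for $Q=4$. Bernardi and Bousquet-Mélou later proved algebraic and differential equations for the undiluted model [6], and further curves were computed in [7]. General trees are often counted among the solvable models, and an algebraic curve for them is sketched in [8].

We determine how far this solvability extends. Call a function of $(x,t)$ *D-algebraic* if some non-zero polynomial in $x$, $t$, the function and its partial derivatives vanishes. Otherwise call it *D-transcendental*. A *branching* is a site with at least three neighbours.

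**Theorem 1.** *Fix $\mathcal T$ and degrees $d_v\ge3$.*

*(a) If $\mathcal T$ has at most one branching, each $\omega_v$ satisfies a non-trivial algebraic differential equation in $x$. The equation can be chosen with integer coefficients, independent of $t$ and of the couplings.*

*(b) If $\mathcal T$ has at least two branchings, every $\omega_v$ is D-transcendental for all couplings outside a countable union of proper algebraic subsets defined over $\mathbb Q$. In particular this holds when the couplings are algebraically independent over $\mathbb Q$.*

Part (a) extends what the works above found for chains and Potts models. The main point is (b). The same phenomenon occurs, with no genericity assumption, arbitrarily close to the $Q=4$ model of [4]. Replace the bracket in (1.1) by

$$\frac\gamma2A^2-\frac\alpha3A^3+\sum_{q=1}^4\Big(\frac\gamma2B_q^2-\frac\beta3B_q^3-AB_q\Big)-\epsilon\,(B_1B_2+B_3B_4). \tag{1.3}$$

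Here $A$ represents vacancies and the $B_q$ four spin states. For $\epsilon=0$ this is the dilute 4-state Potts model. For $\epsilon\neq0$ only the symmetry of a square remains, and (1.3) is a dilute Ashkin–Teller model. Let $\omega_B$ be the resolvent of $B_1$.

**Theorem 2.** *Suppose that the quadratic part of (1.3) is non-degenerate and that $\alpha\beta\epsilon\ne0$. Then:*

1. *$\omega_B$ is D-transcendental.*
2. *For every sufficiently small $t\ne0$, it satisfies no algebraic differential equation in $x$.*
3. *For all but countably many $x$, it satisfies no algebraic differential equation in $t$.*

In particular, no finite combination of algebraic, theta, hypergeometric or Painlevé functions, their integrals and their inverses can express $\omega_B$ as a function of $x$.

In section 2 we prove the equations of [4] on an arbitrary tree. Section 3 treats trees with one branching. In section 4 we show that two branchings produce a Hénon map, and in section 5 that such a map preserves no differential equation. Section 6 completes the proofs, and section 7 concludes.

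## 2. The external field problem

For a word $P$ in the matrices, let $\tau(P)$ be the planar limit of $\frac tN\langle\operatorname{tr}P\rangle$. It is a sum over planar maps with a marked vertex carrying $P$. The weights are $t$ per face, $(K^{-1})_{uv}$ per edge, and $-g_{v,k}$, $k\ge3$, per unmarked vertex. We have $\tau(1)=t$. The functional $\tau$ is cyclic and satisfies the loop equations (see [9])

$$\tau\Big(P\Big[V_v'(X_v)-\sum_{u\sim v}X_u\Big]\Big)=\sum_{P=P_1X_vP_2}\tau(P_1)\tau(P_2). \tag{2.1}$$

If $P$ has length $\ell$, Euler's formula shows that a map with $F$ faces has $F\ge1+\ell/2$ and at most $3F$ edges. There are at most $12^E$ rooted planar maps with $E$ edges. Hence for small $t$

$$|\tau(P)|\le|t|\rho^\ell,\qquad\rho=C|t|^{1/2}.$$

We may therefore insert in $\tau$ functions of the $X_v$ which are holomorphic in a disk of radius larger than $\rho$. Also, $\omega_v$ is holomorphic for $|x|>\rho$. Throughout, radii are chosen first and $t$ is then taken small enough.

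Choose a site $o$ as origin. Let $\mathcal T_v$ consist of $v$ and its descendants, and let $K_v$ be the restriction of $K$ to $\mathcal T_v$. We call the couplings *regular* if every $K_v$ is invertible, and assume this for the rest of the section.

We shall integrate out $\mathcal T_v$, treating the matrix at the parent $u$ of $v$ as an external field. The result is a function $f_v$, in terms of which we set

$$U_v'=V_v'-\sum_{w\text{ child of }v}f_w,\qquad a_v(b)=U_v'(b)-\omega_v(b),\qquad b_v(a)=\omega_u(a)+f_v(a). \tag{2.2}$$

The first definition also applies to $v=o$.

**Lemma 1.** *For each $v\neq o$ there is a function $f_v(a,t)$, holomorphic for $|a|\le R_v$ and small $t$, where $R_v>0$ depends only on the potentials in $\mathcal T_v$, such that:*

*(i) $\tau(X_vP)=\tau(f_v(X_u)P)$ for every word $P$ in the matrices outside $\mathcal T_v$.*

*(ii) At $t=0$, $f_v$ is the local inverse of $U_v'$ at $0$.*

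*(iii) Near any small $a\ne0$, and for small $t$, the functions $b_v$ and $a_v$ are inverse to each other.*

*Proof.* We use a factorization of the kind employed for the Kazakov–Migdal model in [10], and proceed by induction from the leaves. At $t=0$ we have $U_v'(0)=0$ and, by Schur's formula,

$$U_v''(0)=g_{v,2}-\sum_w\frac1{U_w''(0)}=\frac{\det K_v}{\prod_w\det K_w}\ne0 .$$

Write $A=X_u$, $B=X_v$, and $\Delta(b,b')=(U_v'(b)-U_v'(b'))/(b-b')$. Apply (2.1) to $P(b-B)^{-1}$, and use (i) for the children of $v$. This gives

$$\tau\big((a_v(b)-A)\,P\,(b-B)^{-1}\big)=\tau\big(P\,\Delta(b,B)\big). \tag{2.3}$$

Choose $r$ smaller than the radii $R_w$ of the children, such that at $t=0$ the only zero of $U_v'$ in $|b|\le r$ is $0$. Let $R_v$ be half the minimum of $|U_v'|$ on $|b|=r$ at $t=0$. For $|a|\le R_v$ and small $t$, the function $a_v(b)-a$ has winding number one on this circle. Splitting the Laurent series of $\log((a_v(b)-a)/b)$, we obtain a unique factorization

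$$a_v(b)-a=b\,\Phi_+(a,b)\,\Phi_-(a,b),\qquad\Phi_-=1-\frac{f_v(a)}b+O(b^{-2}).$$

Here $\Phi_+$ is holomorphic and non-zero for $|b|\le r$, and $\Phi_-$ for $|b|\ge r$. Both are holomorphic in $(a,t)$. This defines $f_v$. At $t=0$, $b\Phi_-$ is the linear factor which vanishes at the root of $U_v'(b)=a$, whence (ii).

Now replace $P$ by $\Phi_+(A,b)^{-1}P$ in (2.3):

$$\tau\big(b\,\Phi_-(A,b)\,P\,(b-B)^{-1}\big)=\tau\big(\Phi_+(A,b)^{-1}P\,\Delta(b,B)\big).$$

The left side is holomorphic and bounded for $|b|\ge r$, and the right side is holomorphic for $|b|\le r$. Both are therefore constant. The vanishing of the coefficient of $1/b$ is (i).

Finally take $P=(a-A)^{-1}$ in (2.3), and put $M=\tau((a-A)^{-1}(b-B)^{-1})$. We get

$$(a_v(b)-a)(1-M)=E(a,b):=U_v'(b)-a-\tau\big((a-A)^{-1}\Delta(b,B)\big). \tag{2.4}$$

For small $t$, $E$ has a single zero $b_*$ in $|b|\le r$, close to the non-zero number $f_v(a,0)$. Moreover $M$ is small at $b_*$ and on $|b|\ge r$. Thus $a_v(b_*)=a$, and uniqueness of the factorization gives $b\Phi_-=(b-b_*)/(1-M)$. Since $M=\omega_u(a)/b+O(b^{-2})$, this yields $b_*=\omega_u(a)+f_v(a)$, which proves (iii). ∎

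**The equation at the origin.** Apply (2.1) to $(a-X_o)^{-1}$ and use (i). With $\Delta$ defined from $U_o'$, the function $Y=U_o'-2\omega_o$ satisfies

$$Y^2=U_o'(a)^2-4\tau(\Delta(a,X_o)).$$

The right side is holomorphic in a small disk and has a double zero at $0$ when $t=0$. For small $t\ne0$ it has two zeros there. They are distinct, since otherwise $Y$ would be holomorphic in the disk, whereas $\oint Y\,da=-4\pi it$. Continuation around one of them, that is, through the physical cut, fixes the $f_v$ and acts by

$$\omega_o\longmapsto U_o'-\omega_o=\omega_o+Y . \tag{2.5}$$

**Cubic leaves.** Let $v$ be a leaf with $V_v'(b)=\mu b-\beta b^2$ and $\beta\neq0$, and put $\sigma=\mu/\beta$. Then $E$ is quadratic in $b$, and the sum of its roots is $\sigma+\omega_u(a)$. Hence

$$b_v=\tfrac12\big(\sigma+\omega_u-\sqrt D\big),\qquad\omega_u+2f_v=\sigma-\sqrt D, \tag{2.6}$$

where the discriminant $D(a,t)=\sigma^2-4a/\beta+O(t)$ is holomorphic for $|a|>\rho$. It has a simple zero near $\mu^2/4\beta\neq0$. Continuation around this zero changes the sign of $\sqrt D$ and fixes $\omega_u$.

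## 3. Trees with one branching (generalized Potts models)

We prove Theorem 1(a). Take the branching as origin, or any site if there is none. The rest of the tree consists of $Q$ chains. Assume first that the couplings are regular, that all $g_{v,d_v}\neq0$, and that $t\ne0$ is small and fixed.

Consider one chain $o=v_0,v_1,\dots,v_m$. For $|z|>\rho$ define

$$x_{m+1}=\omega_{v_m}(z),\qquad x_m=z,\qquad x_{j-1}=V_{v_j}'(x_j)-x_{j+1}.$$

By (2.2), $x_{m-1}=a_{v_m}(z)$, and $a_{v_j}=V'_{v_j}-b_{v_{j+1}}$ for $0<j<m$. Lemma 1 then gives inductively $x_{j+1}=b_{v_{j+1}}(x_j)$, for $0\le j<m$ and $z$ in a small annulus.

Fix such a $j$. At $t=0$, $x_j$ is a polynomial in $z$, of some degree $n$, with a simple zero at $0$. For small $t$ it still has a pole of order $n$ at infinity, and it is close to that polynomial on any fixed circle. Choose $r$ small, and then $r_1$ so that $|x_j|<r/2$ on $|z|=r_1$. The argument principle gives the following.

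- For $|a|\ge r$, the equation $x_j(z)=a$ has $n$ roots $z_i(a)$ in $|z|>r_1$.
- For $|a|\le2r$, it has $n-1$ roots $z_2,\dots,z_n$ outside a fixed neighbourhood of $0$.

Put $y_i(a)=x_{j+1}(z_i(a))$. These functions have finitely many branch points, are locally bounded, and grow polynomially at infinity. On the overlap $r\le|a|\le2r$ we have $y_1=\omega_{v_j}+f_{v_{j+1}}$.

Take $j=0$, and consider the linear span of $V_o'$, $\omega_o$ and the $y_i$ of all the chains. Continuation in $|a|\ge r$ permutes these functions. Continuation in $|a|\le2r$ permutes the $y_i$ with $i\ge2$. By (2.5), it may also add to $\omega_o$ and to each $y_1$ the function

$$Y=V_o'-\sum_{\text{chains}}y_1+(Q-2)\,\omega_o,$$

which lies in the span. The span is therefore a finite-dimensional space stable under monodromy, with finitely many singular points and moderate growth. By the Wronskian construction, its elements solve a linear differential equation with rational coefficients. This settles $\omega_o$.

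It also shows that on each chain $x_0$, $x_1$ and the derivatives of $x_1$ with respect to $x_0$ generate a field of finite transcendence degree. This field contains every $x_j$, so it is stable under $d/dx_j$ for $j\le m$. Hence $\omega_{v_m}$ and all the $y_i$, for every $j$, satisfy algebraic differential equations. For $0<j<m$, the function $\sum_iy_i-\omega_{v_j}$ is single-valued and holomorphic in both regions, so it is a polynomial. Thus $\omega_{v_j}$ satisfies such an equation too.

A function which satisfies an algebraic differential equation satisfies one with integer coefficients, because its derivatives have finite transcendence degree over $\mathbb Q$. There are countably many such equations. Each holds on an analytic subset of a connected domain of convergence in the space of couplings and $t$. We have shown that the union of these subsets has positive measure, so one equation holds identically. It is then an identity of formal series, valid for all couplings. ∎

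## 4. Forked chains (dilute Ashkin–Teller model)

A *forked chain* is a path of sites $0,\dots,n$, with $n\ge1$, and two leaves attached at each end. We require the two leaves at a given end to have the same cubic potential, as in (2.6), and write $\sigma_0,\sigma_n$ for the two values of $\sigma$. We assume that the couplings are regular for some origin on the path.

Define polynomials $p_j$, $j\in\mathbb Z$, by

$$p_j=V_j'\ \ (0<j<n),\qquad p_j=2V_j'-2\sigma_j\ \ (j=0,n),\qquad p_{-j}=p_j=p_{j+L},$$

where $L=2n$. The recursion

$$x_{j+1}+x_{j-1}=p_j(x_j) \tag{4.1}$$

defines a polynomial automorphism $H(x_0,x_1)=(x_L,x_{L+1})$ of Jacobian one. We shall see that $H$ preserves the spectral curve, together with its dependence on $t$.

To make this precise, fix a small $t_0\neq0$. Let $\Sigma$ be the graph of a germ $y(x,t)$ with $\partial_ty(x,t_0)\not\equiv0$. Near a generic point of the curve $y=y(x,t_0)$, the surface $\Sigma$ can be written $t=I(x,y)$ with $dI\ne0$. Put $I_{ij}=\partial_x^i\partial_y^jI$. Let $\mathfrak p(\Sigma)$ be the prime ideal of polynomials in $x$, $y$ and the $I_{ij}$, $i+j\ge1$, which vanish along that curve.

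By implicit differentiation, the variables $x,y,I_{ij}$ of order at most $k$ are birationally related to $x$ and the derivatives of $y$ of order at most $k$. We shall use three properties.

- $\mathfrak p(\Sigma)$ is unchanged by analytic continuation of $y$ in $x$.
- $\mathfrak p(\Sigma)=0$ means that the functions $\partial_x^i\partial_t^jy(x,t_0)$ are algebraically independent over $\mathbb C(x)$.
- A polynomial automorphism $\phi$ of the plane acts on the polynomial ring by the chain rule, and takes $\mathfrak p(\Sigma)$ to $\mathfrak p(\phi\Sigma)$.

To an edge of the path, with parent $u$ and child $v$, attach the surface $x_v=b_v(x_u,t)$. By Lemma 1 it is also given by $x_u=a_v(x_v,t)$. It is of the type just described, since $\oint\partial_tb_v\,da=2\pi i$.

**Proposition 2.** *The surface $\Sigma$ of the edge $(0,1)$ satisfies $\mathfrak p(H\Sigma)=\mathfrak p(\Sigma)$.*

*Proof.* Consider an interior site $v$ of the path. If $v\ne o$ and $w$ is its child, then $a_v+b_w=V_v'$. If $v=o$, with children $w,w'$, then (2.5) continues $b_w$ to $V_o'-b_{w'}$. In both cases one step of (4.1) carries the surface on one side of $v$ to the surface on the other side, up to analytic continuation.

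Now consider an end $v$ of the path, and let $f$ be the common function of its two leaves. Up to continuation, the coordinate of the neighbouring site on the path is

$$V_v'-2f-\omega_v=V_v'-\sigma_v+\sqrt D, \tag{4.2}$$

evaluated at $x_v$. This follows from the definition of $a_v$ if $v\neq o$, and from (2.5) if $v=o$. The equality is (2.6). The resolvent has dropped out, as it does for $Q=2$ in [4].

Continuation around the zero of $D$ replaces (4.2) by $V_v'-\sigma_v-\sqrt D$. The two branches add up to $p_v$. So at an end, one step of (4.1) carries the surface of the last edge to itself, with its two coordinates exchanged.

During one period we go along the path, reflect, come back, and reflect again. We return to $\Sigma$, up to continuation. ∎

We call *Hénon map* the period map of any periodic recursion (4.1) in which every $p_j$ has degree at least two. Thus $H$ is a Hénon map if all the potentials on the path have degree at least three.

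**The model (1.3).** For $\epsilon\ne0$ this is a forked chain with $n=2$. Put $A=\epsilon X_1$, attach $B_1,B_2$ to a gaussian matrix $X_0$ and $B_3,B_4$ to a gaussian matrix $X_2$, and take

$$V_0'(x)=V_2'(x)=\frac x\epsilon,\qquad V_1'(x)=(\gamma\epsilon^2+2\epsilon)x-\alpha\epsilon^3x^2,\qquad\mu=\gamma+\epsilon .$$

Integration over $X_0$ and $X_2$ gives back (1.3). With origin at site 1, the numbers $U_v''(0)$ at $t=0$ are

$$\gamma+\epsilon,\qquad\frac{\gamma-\epsilon}{\epsilon(\gamma+\epsilon)},\qquad\epsilon^2\Big(\gamma-\frac4{\gamma-\epsilon}\Big).$$

The quadratic part of (1.3) has determinant $(\gamma+\epsilon)^2(\gamma-\epsilon)(\gamma^2-\gamma\epsilon-4)$. Its non-degeneracy therefore implies regularity.

In (4.1) put $a_j=\epsilon x_{2j+1}$. The even steps give $x_{2j}=\frac12(a_{j-1}+a_j)+\epsilon\sigma$, and the odd steps become

$$a_{j+1}-2a_j+a_{j-1}=2\epsilon\Big(\gamma a_j-\alpha a_j^2-\frac{2(\gamma+\epsilon)}\beta\Big). \tag{4.3}$$

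For $\alpha\epsilon\ne0$, $H$ is thus affinely conjugate to a Hénon map. At $\epsilon=0$, the bracket in (4.3) is the polynomial which appears in the two-cut Riemann–Hilbert problem of [4, section 5].

## 5. Invariant curves of Hénon maps

**Proposition 3.** *If $H$ is a Hénon map and $\mathfrak p(H\Sigma)=\mathfrak p(\Sigma)$, then $\mathfrak p(\Sigma)=0$.*

It is known that Hénon maps preserve no algebraic curve and no algebraic foliation [11]. We need to exclude equations of every order. As in Casale's use of Cartan's classification for the first Painlevé equation [12], the problem reduces to tensors and connections, which we treat first. The monomials used below appear in Bousch's work on Hénon algebras [13].

**Lemma 4.** *Let $\varphi(z;\xi)\ne0$ be a polynomial on $\mathbb C^2\times\mathbb C^2$, homogeneous of degree $n$ in $\xi$, such that $\varphi(Hz;H'(z)\xi)=\lambda\varphi(z;\xi)$ for a constant $\lambda$. Then $n=0$ and $\varphi$ is constant.*

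*Proof.* Let $\delta_j=\deg p_j$. Define $w_j$, $j\in\mathbb Z$, by $w_0=1$ and $w_{j+1}=\delta_jw_j$, and put $\delta=w_L$. Choose $z=(x_0,x_1)$ with $|x_0|<|x_1|$, $|x_1|$ large, and $\varphi(z;\cdot)\ne0$. For $j\ge1$ we have $|x_{j+1}|\ge2|x_j|$ and $\log|x_{j+1}|=\delta_j\log|x_j|+O(1)$. Hence

$$\log|x_j|=cw_j+O(1)\qquad\text{for some }c>0.$$

Regard all the $x_i$, $i\in\mathbb Z$, as polynomials on the plane. Relation (4.1) rewrites $x_i^{\delta_i}$ as a combination of terms of lower total degree in the $x_i$. So every polynomial $q\neq0$ is a combination of monomials $\prod x_i^{k_i}$ with $0\le k_i<\delta_i$. These monomials have distinct weights $\sum k_iw_i$, by uniqueness of mixed radix expansions. The largest weight $\nu$ that occurs dominates along the orbit:

$$\log|q(H^mz)|=\nu c\,\delta^m+O(1)\qquad(m\to+\infty). \tag{5.1}$$

Here $\nu\ge0$, and $\nu=0$ only if $q$ is constant. This settles the case $n=0$.

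Let $n\ge1$. Tangent vectors evolve by $\xi_{j+1}+\xi_{j-1}=p_j'(x_j)\xi_j$. The solution $\eta$ with $\eta_0=0$, $\eta_1=1$ satisfies

$$\frac{\eta_{j+1}}{\eta_j}=p_j'(x_j)+O(1)=\delta_j\frac{x_{j+1}}{x_j}\big(1+O(|x_j|^{-1})\big),$$

so $|\eta_j|\asymp w_j|x_j|$. A second solution is $\eta_j\sum_{i\ge j}(\eta_i\eta_{i+1})^{-1}$, whose modulus is $\asymp|\eta_{j+1}|^{-1}$. Every non-zero solution has one of these two orders of magnitude.

Factor $\varphi(z;\xi)=\prod_{i=1}^n\det(\xi^{(i)},\xi)$ at our point $z$. Let $r$ be the number of vectors $\xi^{(i)}$ which generate decaying solutions. For the polynomial $q=\varphi(\cdot\,;(0,1))$, the hypothesis and $\det H'=1$ give

$$q(H^mz)=\lambda^m\prod_i\xi^{(i)}_{mL}.$$

So $q\ne0$, and

$$\log|q(H^mz)|=(n-r-r\delta_0)\,c\,\delta^m+m\big(\log|\lambda|+(n-2r)\log\delta\big)+O(1).$$

Compare this with (5.1). The first term gives $n-r-r\delta_0\ge0$. As $n\geq1$ and $\delta_0\ge2$, it follows that $n>2r$. The second term gives $|\lambda|=\delta^{2r-n}<1$.

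After exchanging the coordinates, $H^{-1}$ is also a Hénon map, and its multiplier is $1/\lambda$. Hence $|\lambda|>1$, a contradiction. ∎

**Lemma 5.** *No torsion-free connection on $\mathbb C^2$ which preserves the area form and has polynomial Christoffel symbols is invariant under $H$.*

*Proof.* Its curvature would be an invariant polynomial tensor with values in $\mathfrak{sl}_2\simeq\mathrm{Sym}^2\mathbb C^2$, hence zero by Lemma 4. The developing map $\Psi:\mathbb C^2\to\mathbb C^2$ is then locally biholomorphic, and $\Psi\circ H=T\circ\Psi$ for an affine map $T$.

We use the theorem that a Hénon map has infinitely many periodic saddle points [14]. At one of them, the derivative of a power of $H$ is conjugate to the linear part of the same power of $T$. So $T$ has no eigenvalue of modulus one, and therefore has exactly one periodic point. All periodic points of $H$ then lie in one fibre of $\Psi$, which is closed and discrete.

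But they form a bounded set, since on a periodic orbit the largest $|x_j|$ satisfies $|p_j(x_j)|\le2|x_j|$. They would thus be finite in number, a contradiction. ∎

*Proof of Proposition 3.* Write $\mathfrak p=\mathfrak p(\Sigma)$. The ideal $\mathfrak p\cap\mathbb C[x,y]$ is zero or principal, and $H$ would multiply a generator by a constant. It is therefore zero, by Lemma 4.

Suppose $\mathfrak p\ne0$. Let $\mathcal V$ be the space of polynomials of degree at most $k$ in the $I_{ij}$ with $1\le i+j\le k$. For $k\geq2$ large enough, the elements of $\mathfrak p$ in $\mathbb C[x,y]\otimes\mathcal V$ span over $\mathbb C(x,y)$ a subspace $\mathcal R$ of dimension $d\ge1$.

Let $G$ be the group of $k$-jets of area-preserving maps fixing $0$. It acts on $\mathcal V$ by the chain rule, and hence on $\Lambda^d\mathcal V$. We have

$$G=SL_2\ltimes\exp(\mathfrak g_1\oplus\dots\oplus\mathfrak g_{k-1}),$$

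where $\mathfrak g_m\simeq\mathrm{Sym}^{m+2}\mathbb C^2$ consists of homogeneous hamiltonian vector fields. Dilations grade $\Lambda^d\mathcal V$, in such a way that $SL_2$ preserves the degree and $\mathfrak g_m$ raises it by $m$. Also, $\mathfrak g_1$ generates the other $\mathfrak g_m$, since $[\mathfrak g_1,\mathfrak g_m]$ is a non-zero submodule of the irreducible module $\mathfrak g_{m+1}$.

Let $h_z\in G$ be the jet of $\zeta\mapsto H(z+\zeta)-H(z)$. The invariance of $\mathfrak p$ gives $\mathcal R(Hz)=h_z\mathcal R(z)$. Represent $\mathcal R$ by a Plücker vector $s(z)\in\Lambda^d\mathcal V$ with coprime polynomial components. The matrices of $h_z$ and $h_z^{-1}$ are polynomial in $z$. So $s(Hz)$ and $h_zs(z)$ both have coprime components, and

$$s(Hz)=\lambda\,h_z\,s(z),\qquad\lambda\in\mathbb C^*. \tag{5.2}$$

We claim that every polynomial solution of (5.2) is a constant $G$-invariant vector. Write $h_z=H'(z)\circ(\mathrm{id}+\Theta_z+\cdots)$, where $\Theta_z=\frac12H'(z)^{-1}H''(z)\in\mathfrak g_1$. Let $s_0\ne0$ be the part of $s$ of lowest degree, and $s_1$ the part of the next degree. Then

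$$s_0(Hz)=\lambda H'(z)s_0(z),\qquad s_1(Hz)=\lambda H'(z)\big(s_1(z)+\Theta_zs_0(z)\big).$$

Decompose $s_0$ into irreducible representations of $SL_2$ and apply Lemma 4. We find that $s_0$ is a constant $SL_2$-invariant vector and that $\lambda=1$.

The map $\Theta\mapsto\Theta s_0$ is then $SL_2$-equivariant on the irreducible module $\mathfrak g_1$. If it were non-zero, it would have an equivariant left inverse $\pi$. The polynomial $\Gamma=\pi s_1$ would satisfy

$$\Gamma(Hz)=H'(z)\cdot\big(\Gamma(z)+\Theta_z\big).$$

This says that $-2\Gamma$ gives the Christoffel symbols of an $H$-invariant connection. They are symmetric and trace-free because $\Gamma\in\mathfrak g_1$, which contradicts Lemma 5.

Thus $\mathfrak g_1s_0=0$, and $s_0$ is $G$-invariant. The difference $s-s_0$ again solves (5.2), and the claim follows by induction on the number of graded components.

Consequently $\mathcal R=\mathbb C(x,y)\otimes\mathcal R_0$ for a $G$-invariant subspace $\mathcal R_0\subset\mathcal V$. Since $\mathfrak p$ is prime and meets $\mathbb C[x,y]$ trivially, $\mathcal R_0\subset\mathfrak p$. The elements of $\mathcal R_0$ vanish on the jet of $I-t_0$ at a point of the curve, and hence on its $G$-orbit.

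Any function with non-zero differential is the first coordinate of an area-preserving chart. So this orbit consists of all jets with non-zero differential, and it is dense. Hence $\mathcal R_0=0$, a contradiction. ∎

## 6. Trees with two branchings

D-algebraic functions are stable under analytic continuation and under sums [15]. They are also stable under functional inversion in $x$, since the jets of a function and of its inverse are birationally related. The same holds for functions of $x$ alone.

**Proposition 6.** *Consider a forked chain with regular couplings, for which $H$ is affinely conjugate to a Hénon map. Then the function $\sqrt D$ at each end is D-transcendental, and the resolvent of each leaf has the three properties stated in Theorem 2.*

*Proof.* Fix any small $t_0\ne0$. Propositions 2 and 3 give $\mathfrak p=0$ for the first edge. The same then holds for the last edge, which is related to the first by an automorphism. By (4.2), the functions $\partial_x^i\partial_t^j\sqrt D\,(x,t_0)$ are algebraically independent over $\mathbb C(x)$.

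So $\sqrt D$ satisfies no differential equation in $x$ at $t_0$. Nor does it satisfy a partial differential equation: we could divide that equation by the largest possible power of $t-t_0$ and then set $t=t_0$.

Let $v$ be a leaf, and suppose that $\omega_v$ is D-algebraic. Then so are $a_v=V_v'-\omega_v$, its inverse $b_v$, and the continuation of $b_v$ around the zero of $D$. By (2.6) the last two differ by $\sqrt D$, a contradiction. This proves property 1. The same argument at fixed $t_0$ proves property 2.

For property 3, consider the values $x\neq0$ for which $\omega_v(x,\cdot)$ satisfies an equation in $t$ of order and degree at most $k$. This condition is a linear dependence between finitely many power series in $t$. It is expressed by the vanishing of minors which are polynomials in $1/x$. If it held for infinitely many $x$, there would be a dependence over $\mathbb C(x)$, contradicting property 1. ∎

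Theorem 2 follows from Proposition 6 and (4.3).

**The six-site tree.** Consider the forked chain with $n=1$, with all six potentials cubic and $K$ positive definite. The resolvents of its leaves are D-transcendental by Proposition 6. We show that the same is true of a branching, for suitable couplings.

Take this branching as origin $o$, and let $v$ be the other one. By (2.2) and (2.6),

$$Y=V_o'-\sigma+\sqrt D-b_v ,$$

where $\sigma$ and $D$ belong to the leaves at $o$. The function $b_v$ is holomorphic for $\rho<|a|\le R_v$, and $R_v$ does not depend on those leaves. Choose their cubic coupling $\beta$ so large that $|\mu^2/4\beta|<R_v$. Continuation around the zero of $D$ then changes $Y$ by $-2\sqrt D$.

If $\omega_o$ were D-algebraic, then $Y$ would be too, by (2.5), and hence so would $\sqrt D$. This contradicts Proposition 6.

**Proof of Theorem 1(b).** Fix a site $v$ of $\mathcal T$ and an integer $k$. Let $\mathcal Z_k$ be the set of couplings for which $\omega_v$ satisfies a partial differential equation of order and degree at most $k$. This is again a linear dependence between finitely many formal series. So $\mathcal Z_k$ is defined by minors, which are polynomials over $\mathbb Q$ in the entries of $K^{-1}$ and the couplings of degree at least three. It suffices to show that these minors do not all vanish identically.

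Choose two branchings of $\mathcal T$. Keep one edge of the path between them and, at each of the two, two incident edges off this path. Contracting all the other edges gives the six-site tree. Write $\bar u$ for the image of a site $u$. By the above, the six-site tree has cubic potentials for which $\omega_{\bar v}$ is D-transcendental. Let $\bar K$ be the matrix of their quadratic part.

On $\mathcal T$, put each of these six potentials on one site of the corresponding class, and give the five kept edges coupling one. For each contracted edge $uw$, add the term $\frac\Lambda2(X_u-X_w)^2$ to the action. After rescaling the matrices this is a model (1.1). Rescaling does not change the order or degree of a differential equation.

As $\Lambda\to\infty$, Schur's formula shows that the propagators converge:

$$(K^{-1})_{uw}\longrightarrow(\bar K^{-1})_{\bar u\bar w}.$$

Hence $\omega_v\to\omega_{\bar v}$ coefficient by coefficient. One of the minors is non-zero in the limit, and therefore for large $\Lambda$. So $\mathcal Z_k$ is a proper algebraic subset. Taking the union over $v$ and $k$ finishes the proof. ∎

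## 7. Conclusion

For regular couplings, the saddle point equations and the functional inversion relation of [4] hold on every tree. The nature of their solution depends on the number of branchings. With one branching, all the sheets of the central resolvent lie in a finite-dimensional vector space. On a forked chain, each pair of cubic leaves reflects the spectral curve, and functional inversion lets the two reflections be composed. When the composition is a Hénon map, no differential equation survives. Every tree with two branchings contracts onto a forked chain, which gives the dichotomy of Theorem 1.

Our results concern disk amplitudes. We have not decided whether the free energy on the sphere, or a single moment, satisfies a differential equation in $t$. Theorem 2 also leaves out the undiluted case $\alpha=0$, where the recursion (4.3) is affine. It would be interesting to find out whether the critical behaviour of (1.3) can be read from the fixed points of (4.3).
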